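\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,enumitem,amsthm,amssymb,mathtools,natbib,booktabs}

\theoremstyle{definition}
\newtheorem{observation}{Observation}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\renewcommand{\P}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\indic}[1]{\mathbf{1}(#1)}
\newcommand{\ind}{\textup{ind}}
\newcommand{\out}{\textup{out}}
\newcommand{\pse}{\textup{pse}}
\newcommand{\aug}{\textup{aug}}
\newcommand{\type}{\textup{type}}

\title{The worst-case efficiency of Kaplan--Meier-based censoring weighted regression methods}
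\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Individual weighting, outcome weighting, and jack-knife pseudo-observations are three ways of using Kaplan--Meier censoring weights in regression. Their ranking by asymptotic variance is known to change with the censoring distribution. This paper asks how much each of them can lose, relative to optimal augmentation, when that distribution is least favorable. The efficiencies of the two weighting approaches can be arbitrarily close to 0, even if the covariates have no effect. The pseudo-observation approach has efficiency at least $1-(\Gamma-1)^2$ if hazard ratios within strata are at most $\Gamma<2$, whatever the censoring distribution, outcome, time point, and regression model. The bound and the threshold 2 are sharp, and the exact worst case is found for every $\Gamma$ and every bound on the cumulative hazard. For balanced contrasts, the sharp bound is $4\Gamma/(1+\Gamma)^2$. The guarantees extend to the end of follow-up: under a finite variance condition, and without the usual positivity assumption, pseudo-observation regression is asymptotically normal and its sandwich variance estimator is conservative.
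\end{abstract}

\section{Introduction}

Regression models for a risk or a restricted mean can be fitted to right-censored data with little more than the Kaplan--Meier estimator of the censoring distribution. The resulting weights may be attached to each individual's term of an estimating equation \citep{RR92}, or to the outcome alone \citep{SZG08}, or they may define an estimate of the mean outcome whose jack-knife pseudo-observations serve as responses \citep{AKR03}.

The first two approaches were compared for logistic regression by \citet{BHS23}, and all three were compared in a general setting by \citet{O24}. Each of the three has the smallest asymptotic variance in some example, and the order changes with the censoring distribution. \citet{O24} gives informal reasons and simulation evidence for preferring pseudo-observations. That paper closes by asking how much the more elaborate augmented estimators can gain, and whether stratification can make up the difference.

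A ranking says nothing about the size of the losses. The question taken up here is how much efficiency each approach is \emph{guaranteed} to retain. The three guarantees turn out to be governed by different features of the problem. Individual weighting is safe when there is little censoring, and outcome weighting is safe when there are few events. The pseudo-observation approach is safe when hazard ratios within strata are moderate, however heavy the censoring, and its worst case is determined exactly. Of the three features, only the last can be improved in the analysis, namely by stratification.

A guarantee over all censoring distributions raises a second question, since the worst cases occur when the probability of being followed to the time point of interest is close to 0. The asymptotic theory of pseudo-observation regression assumes that this probability is positive \citep{GGS09,JM16,OPP17,B23,O24}. For Kaplan--Meier integrals, positivity can be replaced by moment conditions, both in the central limit theorem \citep{S95,A00} and for the jack-knife variance estimate \citep{S96}, and \citet{T20} justify inference on an unadjusted restricted mean up to the largest follow-up time. In a regression, the pseudo-observations are multiplied by covariates, which produces a second order term that those results do not cover. This term is bounded here for every sample size and censoring distribution, and asymptotic normality without positivity is obtained as a consequence.

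Section~\ref{sec:eff} describes the setting and states the efficiency bounds, and section~\ref{sec:end} removes the positivity assumption. The examples of section~\ref{sec:ex} show that the bounds are sharp. Section~\ref{sec:disc} is a discussion, and the longer proofs are collected in appendix~\ref{sec:app}.

\section{Efficiency under an arbitrary censoring distribution}
\label{sec:eff}

Let $T>0$ be an event time, $D\in\{1,\dots,d\}$ an event type, and $X$ a covariate vector. The stratum $Z$ is a function of $X$ with $k$ possible values. Given $X$, the event has cause-specific hazards $\alpha_j(s\mid X)$ up to the time point of interest $t$, and its survival function satisfies $S(t\mid X)\ge\sigma$ for a constant $\sigma>0$. The outcome is $Y=y(T\wedge t,D\indic{T\le t})$, where $y$ has bounded variation in its first argument.

The model is $\E(Y\mid X)=\mu(\beta_0;X)$. Without censoring, it would be fitted by solving $\sum_iA(\beta;X_i)(Y_i-\mu(\beta;X_i))=0$. The functions $A$ and $\mu$ and their first two derivatives in $\beta$ are assumed bounded, uniformly in $x$ and in $\beta$ near $\beta_0$. The matrix $J=-\E(A(\beta_0;X)\frac{\partial}{\partial\beta\T}\mu(\beta_0;X))$ is assumed invertible. With $B(X)=J^{-1}A(\beta_0;X)$, the asymptotic variance without censoring is $\Sigma=\E(B(X)^{\otimes2}\Var(Y\mid X))$, where $u^{\otimes2}=uu\T$.

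The data are $n$ independent replications of $(T\wedge C,D\indic{T\le C},X)$ for a censoring time $C>0$. Its survival function $G(s\mid z)=\P(C>s\mid Z=z)$ may have jumps. The first of the following assumptions is made throughout, whereas the second is dropped in section~\ref{sec:end}.

\begin{assumption}\label{ass:indep}
$C$ and $(T,D,X)$ are conditionally independent given $Z$.
\end{assumption}

\begin{assumption}\label{ass:pos}
$G(t-\mid z)>0$ for every $z$.
\end{assumption}

Let $\hat G$ be the stratified Kaplan--Meier estimator of $G$, and let
\[
\hat W_i=\frac{\indic{C_i\ge T_i\wedge t}}{\hat G(T_i\wedge t-\mid Z_i)},\qquad
\hat\theta_i=\hat W_iY_i+\sum_{j\ne i}(\hat W_j-\hat W_j^{(i)})Y_j .
\]
Here $0/0=0$, and the superscript $(i)$ means that individual $i$ is left out. Thus $\hat\theta_i$ is the jack-knife pseudo-observation of $n^{-1}\sum_j\hat W_jY_j$. The three approaches use the estimating functions
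\begin{align*}
U_{n,\ind}(\beta)&=\textstyle\sum_iA(\beta;X_i)\hat W_i(Y_i-\mu(\beta;X_i)),\\
U_{n,\out}(\beta)&=\textstyle\sum_iA(\beta;X_i)(\hat W_iY_i-\mu(\beta;X_i)),\\
U_{n,\pse}(\beta)&=\textstyle\sum_iA(\beta;X_i)(\hat\theta_i-\mu(\beta;X_i)).
\end{align*}

By subtracting a constant from $Y$ and $\mu$, the outcome is always coded such that
\begin{equation}\label{eq:code}
Y=0\quad\text{when } T>t .
\end{equation}
So risk is used in place of survival, and time lost, $t-T\wedge t$, in place of restricted survival time. This is the coding that \citet{O24} suggests for outcome weighting. It has no effect on $U_{n,\ind}$, and it has none on $U_{n,\pse}$ if two individuals in each stratum are followed until $t$. If nobody is, it corresponds to the common practice of carrying the Kaplan--Meier or Aalen--Johansen curve forward after the last observation.

Write $m(s,X)$ and $v(s,X)$ for the mean and variance of $Y$ given $T>s$ and $X$. Let $\bar m(s,Z)=\E(Y\mid T>s,Z)$ and $S(s\mid Z)=\P(T>s\mid Z)$, and put
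\begin{align*}
\phi_\ind(s)&=B(X)(Y-\mu(\beta_0;X)), & \phi_\out(s)&=B(X)Y,\\
\phi_\pse(s)&=B(X)(Y-\bar m(s,Z)), & \phi_\aug(s)&=B(X)(Y-m(s,X)).
\end{align*}
Let $\Lambda$ be the cumulative censoring hazard and $\nu(\dd s\mid z)=\Lambda(\dd s\mid z)/G(s\mid z)$. This measure gives mass $1/G(u-\mid z)-1$ to the interval $(0,u)$. By Theorem~1, Corollary~1, and Theorem~2 of \citet{O24}, each of the three approaches gives an asymptotically normal estimator with variance
\begin{equation}\label{eq:Sigma}
\Sigma_\type=\Sigma+\E\int_0^{t-}\Var(\phi_\type(s)\mid T>s,Z)\,S(s\mid Z)\,\nu(\dd s\mid Z),
\end{equation}
and the standard sandwich variance estimator, which treats weights and pseudo-observations as given, converges in probability to
\begin{equation}\label{eq:Sigmap}
\Sigma'_\type=\Sigma+\E\int_0^{t-}\phi_\type(s)^{\otimes2}\indic{T>s}\,\nu(\dd s\mid Z).
\end{equation}
For $\phi_\aug$, both expressions reduce to
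\begin{equation}\label{eq:aug}
\Sigma_\aug=\Sigma+\E\int_0^{t-}B(X)^{\otimes2}v(s,X)\indic{T>s}\,\nu(\dd s\mid Z).
\end{equation}
This is the variance of the optimally augmented estimator with the same $A$ \citep{RR92}, which requires a correct model for $m(s,X)$. The law of total variance gives $\Sigma_\aug\le\Sigma_\type\le\Sigma'_\type$ in the usual order of symmetric matrices.

For a contrast $a\T\beta$ with $a\T\Sigma a>0$, let $b(X)=a\T B(X)$ and define the efficiencies
\[
e_\type=\frac{a\T\Sigma_\aug a}{a\T\Sigma_\type a},\qquad
e'_\type=\frac{a\T\Sigma_\aug a}{a\T\Sigma'_\type a}.
\]
Then $e'_\type\le e_\type\le1$. A lower bound on $e'_\type$ controls both the variance of the estimator and the length of the reported confidence interval. The two weighting approaches are easily dealt with.

\begin{proposition}\label{prop:weights}
It holds that $e'_\ind\ge\min_zG(t-\mid z)$ and $e'_\out\ge\sigma$. Neither bound can be improved, even for $e_\ind$ and $e_\out$ and even if $X$ is independent of $(T,D)$. Moreover, for any fixed distribution of $(T,D,X)$ such that $\Var(b(X)\mu(\beta_0;X)\mid T>t,Z=z)>0$ for some $z$, the infimum of $e_\ind$ over censoring distributions is 0.
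\end{proposition}

\begin{proof}
Let $g=\min_zG(t-\mid z)$. Since $\nu$ has mass at most $1/g-1$, equation~\eqref{eq:Sigmap} gives $\Sigma'_\ind\le\Sigma/g\le\Sigma_\aug/g$. Given $T>s$ and $X$, the outcome is 0 with probability at least $\sigma$. By the Cauchy--Schwarz inequality, $m(s,X)^2\le(1-\sigma)\E(Y^2\mid T>s,X)$, that is,
\begin{equation}\label{eq:sigma}
v(s,X)\ge\sigma\E(Y^2\mid T>s,X).
\end{equation}
Hence $\Sigma'_\out\le\Sigma_\aug/\sigma$. Sharpness is shown in Example~I of section~\ref{sec:ex}.

For the last claim, let $\P(C=s)=1-g$ and $\P(C>t)=g$ in all strata. As $g\to0$, $e_\ind$ tends to
\[
\frac{\E(b(X)^2v(s,X)\indic{T>s})}{\E(\Var(a\T\phi_\ind(s)\mid T>s,Z)S(s\mid Z))}.
\]
As $s\uparrow t$, the numerator tends to 0 by \eqref{eq:code}, while the denominator has a positive limit by assumption.
\end{proof}

The guarantee for pseudo-observations involves the hazard ratios within strata. Proportional hazards are not required.

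\begin{assumption}\label{ass:hr}
For constants $\Gamma\ge1$ and $H<\infty$, there are functions $\lambda_j(s\mid z)$ such that, for all $j$ and $s\le t$,
\[
\Gamma^{-1}\lambda_j(s\mid Z)\le\alpha_j(s\mid X)\le\lambda_j(s\mid Z),
\qquad \sum_{j}\int_0^t\lambda_j(u\mid Z)\,\dd u\le H .
\]
\end{assumption}

With one event type and proportional hazards, $\Gamma$ can be taken as the largest hazard ratio within a stratum and $1-e^{-H}$ as the largest risk by time $t$. Let $H_\Gamma=\frac{\Gamma}{2\Gamma-1}\log\frac{3\Gamma}{\Gamma+1}$ and define
\begin{equation}\label{eq:K}
K(\Gamma,H)=
\begin{dcases}
1+\frac{(\Gamma-1)^2}{2\Gamma-1}\big(1-e^{-(2-1/\Gamma)H}\big), & H\le H_\Gamma,\\
1+\frac{(\Gamma-1)^2}{3\Gamma}\Big(1+\frac{\Gamma+1}{\Gamma}\int_0^{H-H_\Gamma}e^{(1-2/\Gamma)u}\,\dd u\Big), & H\ge H_\Gamma .
\end{dcases}
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:indep}--\ref{ass:hr},
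\begin{equation}\label{eq:main}
\Sigma'_\pse-\Sigma\le K(\Gamma,H)(\Sigma_\aug-\Sigma),
\end{equation}
and so $e_\pse\ge e'_\pse\ge1/K(\Gamma,H)$ for every contrast. For each $\Gamma$ and $H>0$, the infimum of $e_\pse$ over all settings that satisfy the assumptions equals $1/K(\Gamma,H)$. If $H$ is left unrestricted, then
\[
\inf e_\pse=\begin{cases}1-(\Gamma-1)^2, & \Gamma<2,\\ 0, & \Gamma\ge2.\end{cases}
\]
\end{theorem}

The worst case is a parameter that describes a small subgroup. There is no threshold for contrasts to which all individuals contribute to a comparable degree. Call a contrast \emph{balanced} if $|b(X)|$ is constant within strata. The treatment effect in a trial with 1:1 randomization is balanced when a linear model with $A(\beta;x)=x$ is used, with or without adjustment for main effects of baseline covariates.

\begin{theorem}\label{thm:bal}
Under Assumptions~\ref{ass:indep}--\ref{ass:hr}, suppose that $b(X)^2$ varies by a factor of at most $\kappa$ within each stratum. Then, whatever the value of $H$,
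\[
e'_\pse\ge\frac{4\Gamma}{4\Gamma+\kappa(\Gamma-1)^2}.
\]
For balanced contrasts, the bound is $4\Gamma/(1+\Gamma)^2$, and this is the infimum of $e_\pse$ when $H$ is unrestricted.
\end{theorem}

Both theorems are proved in the appendix. Table~\ref{tab} shows some values of the bounds.

\begin{table}[htbp]
\centering
\begin{tabular}{lccccc}
\toprule
& \multicolumn{4}{c}{Any contrast, $1-e^{-H}$ equal to} & Balanced contrast,\\
$\Gamma$ & 0.1 & 0.5 & 0.9 & any value & any $H$\\
\midrule
1.25 & 0.99 & 0.97 & 0.95 & 0.93 & 0.98\\
1.5 & 0.98 & 0.92 & 0.84 & 0.75 & 0.96\\
2 & 0.95 & 0.81 & 0.61 & 0 & 0.88\\
3 & 0.88 & 0.63 & 0.34 & 0 & 0.75\\
5 & 0.76 & 0.43 & 0.16 & 0 & 0.55\\
\bottomrule
\end{tabular}
\caption{Guaranteed efficiency of the pseudo-observation approach according to Theorems~\ref{thm:main} and~\ref{thm:bal}, rounded down. Both theorems apply to a balanced contrast.}
\label{tab}
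\end{table}

\begin{corollary}\label{cor:strata}
Suppose there is one event type, with hazard $\alpha_0(s)e^{\eta(X)}$, where $\eta(X)$ lies in an interval of length $\log\Gamma_0$. Let the strata be formed by cutting this interval into $k$ equal parts, and let Assumptions~\ref{ass:indep} and~\ref{ass:pos} hold. Then $e'_\pse\ge1-(\Gamma_0^{1/k}-1)^2$ for every contrast.
\end{corollary}

\begin{proof}
Assumption~\ref{ass:hr} holds with $\Gamma=\Gamma_0^{1/k}$, so Theorem~\ref{thm:main} applies.
\end{proof}

\begin{observation}
The bounds have several consequences for the choice of approach.
\begin{enumerate}[label=(\alph*)]
\item With $K=K(\Gamma,H)$, both $\Sigma'_\pse\le K\Sigma_\ind$ and $\Sigma'_\pse\le K\Sigma_\out$ hold for every censoring distribution. If $\Gamma=1.5$, for instance, the variance of the pseudo-observation approach never exceeds that of either competitor by more than a third. By Proposition~\ref{prop:weights}, no bound in terms of $\Gamma$ exists in the other direction.
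\item Since $\Sigma'_\pse\le K\Sigma_\pse$, the same constant limits the upward bias of the sandwich variance estimator. This quantifies the finding of \citet{OPP18} that the bias matters mainly in extreme settings.
\item The loss in Corollary~\ref{cor:strata} is of order $k^{-2}$ for any number of covariates. Ten strata guarantee an efficiency of 0.93 when hazards vary tenfold in the population. In Example~I below, the two weighting approaches need exponentially many strata in the number of covariates merely to halve their excess variance.
\end{enumerate}
\end{observation}

\section{Regression analysis at the end of follow-up}
\label{sec:end}

Assumption~\ref{ass:pos} is now replaced by the requirement that $G(s\mid z)>0$ for $s<t$. The time point of interest may then be the end of follow-up, which nobody reaches. The matrices \eqref{eq:Sigma}--\eqref{eq:aug} are defined as before, and
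\[
\|Y\|_G^2=\E\Big(\frac{Y^2\indic{T<t}}{G(T-\mid Z)}\Big)=\E Y^2+\E\int_0^{t-}Y^2\indic{T>s}\,\nu(\dd s\mid Z).
\]
If $b_0\le\|B(X)\|\le b_1$, then \eqref{eq:sigma} and $\Var(Y\mid T>s,Z)\le\E(Y^2\mid T>s,Z)$ give
\begin{equation}\label{eq:equiv}
\sigma b_0^2\|Y\|_G^2\le\tr\Sigma_\aug\le\tr\Sigma'_\pse\le b_1^2\|Y\|_G^2 .
\end{equation}
If $A$ has a constant component equal to 1, then $b_0$ can be taken positive, and $\|Y\|_G$ is finite exactly when the optimal variance is finite. The next two theorems do not use Assumption~\ref{ass:hr}.

\begin{theorem}\label{thm:finite}
There is a universal constant $c$ such that, for every $n$, every censoring distribution, and every function $f$ with $|f|\le1$,
\begin{gather*}
\E\Big(\frac1n\sum_{i=1}^n\hat\theta_i^2\Big)\le50\|Y\|_G^2,\\
\E\Big(\frac1n\sum_{i=1}^nf(X_i)\hat\theta_i-\E(f(X)Y)\Big)^2\le ck\Big(1+\log\frac1\sigma\Big)\frac{\|Y\|_G^2}{n}.
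\end{gather*}
\end{theorem}

\begin{theorem}\label{thm:clt}
\begin{enumerate}[label=\textup{(\alph*)}]
\item Suppose $\|Y\|_G<\infty$. With probability tending to 1, $U_{n,\pse}(\beta)=0$ has a solution $\hat\beta_n$ such that $\sqrt n(\hat\beta_n-\beta_0)\to N(0,\Sigma_\pse)$ in distribution, and the sandwich variance estimator tends to $\Sigma'_\pse$ in probability. The inequalities of Theorems~\ref{thm:main} and~\ref{thm:bal} hold without Assumption~\ref{ass:pos}.
\item Suppose $G(t-\mid z)=0$ for all $z$ and $\E(A(\beta_0;X)\mu(\beta_0;X)\indic{T>t})\ne0$. Then $U_{n,\ind}(\beta)=0$ has no consistent sequence of solutions.
\end{enumerate}
\end{theorem}

The proofs are again deferred to the appendix.

\begin{observation}
Two points concern the scope of these results.
\begin{enumerate}[label=(\alph*)]
\item If $b_0>0$, Theorem~\ref{thm:finite} and \eqref{eq:equiv} give $\E\|U_{n,\pse}(\beta_0)\|^2\le c'n\tr\Sigma_\aug$, where $c'$ depends on neither $n$ nor $G$. The estimating function thus has the order of magnitude suggested by the optimal asymptotic variance even if very few individuals are at risk near $t$.
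\item Suppose the hazards are bounded and $G(s\mid z)$ is of order $(t-s)^\gamma$ near $t$. For time lost, overall or to a specific cause, $\|Y\|_G$ is finite if $\gamma<3$. This includes $\gamma=1$, which arises from uniform recruitment and a fixed closing date. Restricted mean regression by pseudo-observations is then valid over the whole study period, whereas individual weighting is inconsistent. For a risk, the corresponding condition is $\gamma<1$.
\end{enumerate}
\end{observation}

\section{Three theoretical examples}
\label{sec:ex}

In all three examples, $C$ is independent of the other variables, with $\P(C=t/2)=1-g$ and $\P(C>t)=g$. The measure $\nu$ is then a point mass of size $1/g-1$ at $t/2$, and the variances are read off from \eqref{eq:Sigma}.

\paragraph{Example I -- covariates without effect.}
Let $X=(X_1,\dots,X_p)$ be uniform on $\{-1,1\}^p$ and independent of $T$. Let $Y=\indic{T\le t}$ and $\P(T>t)=\sigma<1$. The linear model is fitted with $A=(1,X_1,\dots,X_p)\T$, so the coefficient of $X_j$ has $b(X)=-X_j$. Any stratification is allowed, and $u_j=\E(\E(X_j\mid Z)^2)$. Here $\Gamma=1$ and $e_\pse=1$.

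If the hazard vanishes on $(t/2,t]$, then
\[
a\T\Sigma_\aug a=\sigma(1-\sigma),\qquad a\T(\Sigma_\ind-\Sigma_\aug)a=(1/g-1)\sigma(1-\sigma)^2(1-u_j).
\]
If it vanishes on $[0,t/2]$ instead, then
\[
a\T\Sigma_\aug a=\sigma(1-\sigma)/g,\qquad a\T(\Sigma_\out-\Sigma_\aug)a=(1/g-1)(1-\sigma)^2(1-u_j).
\]
Without stratification, $u_j=0$. Then $e_\ind\to g$ as $\sigma\to0$ in the first case, and $e_\out\to\sigma$ as $g\to0$ in the second. This completes the proof of Proposition~\ref{prop:weights}.

Stratification helps little. With $x_z=\E(X\mid Z=z)$, Jensen's inequality gives the familiar bound
\[
e^{\|x_z\|^2}\le\E(e^{x_z\T X}\mid Z=z)\le e^{\|x_z\|^2/2}/\P(Z=z).
\]
Taking logarithms and averaging over $z$ yields $\sum_ju_j\le2\log k$. Halving the average excess variance of the $p$ coefficients therefore takes at least $e^{p/4}$ strata.

\paragraph{Example II -- a small group and crossing hazards.}
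Let $X\in\{0,1\}$ with $\P(X=1)=\varepsilon$, and use no stratification. Take $\mu(\beta;x)=\beta_1(1-x)+\beta_2x$ and $A=(1-x,x)\T$, so that $\beta_2$ has $b(X)=-X/\varepsilon$. There is one event type, and no events occur before $t/2$. Let $m_x$ and $v_x$ be the mean and variance of $Y$ in group $x$. Since $m_1-\E Y=(1-\varepsilon)(m_1-m_0)$,
\[
\Var(b(X)(Y-\E Y))=\varepsilon^{-1}\big(v_1+(1-\varepsilon)^3(m_0-m_1)^2\big).
\]
Also $a\T\Sigma a=v_1/\varepsilon$ and $a\T\Sigma_\aug a=v_1/(\varepsilon g)$, and so
\begin{equation}\label{eq:exII}
\frac1{e_\pse}=1+(1-g)(1-\varepsilon)^3\frac{(m_0-m_1)^2}{v_1}.
\end{equation}

Let $\Gamma>1$, and let $\lambda=2H/t$ on $(t/2,t]$ and $\lambda=0$ earlier. Groups 1 and 0 have hazards $\lambda$ and $\lambda/\Gamma$, respectively, as long as $\int_s^t\lambda\ge H_\Gamma$, and the hazards are interchanged for the remaining times $s$. Let $L$ be the likelihood ratio of group 0 to group 1 for $(T\wedge t,\indic{T\le t})$. It has bounded variation in time. Let $Y$ be $L$ minus the constant required by \eqref{eq:code}. By Lemma~\ref{lem:chi}(a) of the appendix, $\E(L^2\mid X=1)=K(\Gamma,H)$, so $m_0-m_1=v_1=K(\Gamma,H)-1$. Hence $e_\pse\to1/K(\Gamma,H)$ as $g,\varepsilon\to0$.

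The threshold 2 also appears with proportional hazards and an ordinary outcome. If the hazards are never interchanged and $Y=\indic{T\le t}$, the last fraction in \eqref{eq:exII} is $(e^{-H/\Gamma}-e^{-H})^2/(e^{-H}(1-e^{-H}))$. This is unbounded in $H$ exactly when $\Gamma>2$.

\paragraph{Example III -- a balanced trial with competing risks.}
Let a treatment $X_1$ and a covariate $X_2$ be independent and uniform on $\{-1,1\}$, again without stratification. Two event types have hazards $(\lambda,\lambda/\Gamma)$ if $X_2=1$ and $(\lambda/\Gamma,\lambda)$ if $X_2=-1$, where $\lambda$ vanishes on $[0,t/2]$. For $Y=\indic{T\le t,D=1}$, the linear model holds. With $A=(1,X_1,X_2)\T$, the treatment effect has $b(X)=-X_1$, and
\[
\frac1{e_\pse}=g+(1-g)\frac{\Var(Y)}{\E\Var(Y\mid X)}.
\]
As $\int_0^t\lambda\to\infty$, $\Var(Y)\to1/4$ and $\Var(Y\mid X)\to\Gamma/(1+\Gamma)^2$. Letting also $g\to0$ gives $e_\pse\to4\Gamma/(1+\Gamma)^2$.

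\section{Discussion}
\label{sec:disc}

None of the three approaches dominates the others, but their worst cases are very different. When hazard ratios within strata are moderate, no model for the outcome used in an augmentation term can improve much on pseudo-observations, whatever the censoring. This gives a quantitative answer to the closing question of \citet{O24}. It also indicates how strata should be chosen: beyond what Assumption~\ref{ass:indep} requires, they only need to collect individuals with similar hazards.

The proof of Theorem~\ref{thm:bal} shows that covariates with hazard ratios at most $\Gamma$ explain at most the fraction $((\Gamma-1)/(\Gamma+1))^2$ of the variance of any outcome of the form considered. The same constant is known from the theory of local privacy when \emph{likelihood} ratios are at most $\Gamma$ \citep{AZ24}. That result does not apply here, since likelihood ratios can grow without bound with the length of follow-up.

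Some limitations should be mentioned. Efficiency is measured for a given $A$, so the bounds concern the handling of censoring and not the choice of $A$. The strata are fixed in advance, and estimation of the score $\eta$ of Corollary~\ref{cor:strata} from the same data has not been studied. The sharp constants are asymptotic, and no simulations are reported. Sharpness is not claimed for Theorem~\ref{thm:bal} with $\kappa>1$ or for the constants of Theorem~\ref{thm:finite}. Finally, the case $\|Y\|_G=\infty$ is left open. It typically includes the risk at the very end of a study with uniform recruitment.

\appendix
\section{Technical results}
\label{sec:app}

The efficiency bounds rest on maximizing a chi-square divergence over pairs of hazards with a bounded ratio. Part~(c) of the first lemma is the inequality of \citet{CR51}.

\begin{lemma}\label{lem:chi}
Let $\lambda_1,\dots,\lambda_d\ge0$ have sum $\lambda$ with $\int_0^t\lambda\le H$. Consider cause-specific hazards $\alpha_j=q_j\lambda_j$ and $\bar\alpha_j=r_j\lambda_j$, where the functions $q_j$ and $r_j$ take values in $[1/\Gamma,1]$. Let $Q_s$ and $\bar Q_s$ be the corresponding distributions of $(T\wedge t,D\indic{T\le t})$ given $T>s$, and let $\chi(s)=\int(\dd\bar Q_s/\dd Q_s)^2\,\dd Q_s$.
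\begin{enumerate}[label=\textup{(\alph*)}]
\item $\chi(s)\le K(\Gamma,H)$. Equality holds if $\int_s^t\lambda=H$ and $(q_j(u),r_j(u))$ equals $(1/\Gamma,1)$ when $\int_u^t\lambda<H_\Gamma$ and $(1,1/\Gamma)$ otherwise.
\item If every $r_j$ is the constant $(1+1/\Gamma)/2$, then $\chi(s)\le(1+\Gamma)^2/(4\Gamma)$.
\item For bounded $y$, $(\int y\,\dd\bar Q_s-\int y\,\dd Q_s)^2\le(\chi(s)-1)\Var_{Q_s}(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\alpha$ and $\bar\alpha$ be the total hazards. The distribution $Q_s$ has density $\alpha_j(u)\exp(-\int_s^u\alpha)$ at $(u,j)$ and mass $\exp(-\int_s^t\alpha)$ at $(t,0)$, and similarly for $\bar Q_s$. Therefore
\[
\chi(s)=\int_s^t\sum_j\frac{r_j(u)^2}{q_j(u)}\lambda_j(u)\,e^{\int_s^u(\alpha-2\bar\alpha)}\,\dd u+e^{\int_s^t(\alpha-2\bar\alpha)}.
\]
With $\psi(q,r,\chi)=r^2/q+(q-2r)\chi$, this means that $\chi(t)=1$ and, almost everywhere, $-\chi'=\sum_j\lambda_j\psi(q_j,r_j,\chi)$. Suppose an absolutely continuous function $\bar\chi$ satisfies
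\begin{equation}\label{eq:super}
\bar\chi(t)\ge1,\qquad-\bar\chi'\ge\sum_j\lambda_j\psi(q_j,r_j,\bar\chi).
\end{equation}
Then $(\bar\chi-\chi)(s)\exp(\int_0^s(\alpha-2\bar\alpha))$ is non-increasing and is non-negative at $t$, so $\chi\le\bar\chi$. Equalities in \eqref{eq:super} give $\chi=\bar\chi$.

For (a), put
\[
F_1(\chi)=\psi(1/\Gamma,1,\chi)=\Gamma-(2-1/\Gamma)\chi,\quad
F_2(\chi)=\psi(1,1/\Gamma,\chi)=\Gamma^{-2}+(1-2/\Gamma)\chi .
\]
Then $F_1(\chi)-F_2(\chi)=3(1-1/\Gamma)(K_*-\chi)$, where $K_*=1+(\Gamma-1)^2/(3\Gamma)$. By \eqref{eq:K}, the function $K(h)=K(\Gamma,h)$ is non-decreasing, with $K(0)=1$ and $K(H_\Gamma)=K_*$. It satisfies $K'=F_1(K)$ for $h\le H_\Gamma$ and $K'=F_2(K)$ for $h\ge H_\Gamma$. Thus $K'=\max(F_1(K),F_2(K))\ge0$.

The function $\psi(q,r,K)$ is jointly convex in $(q,r)$, so its maximum over $[1/\Gamma,1]^2$ is attained at a corner. The two corners with $q=r$ give $q(1-K)\le0$. The maximum is therefore $K'$, and $\bar\chi(s)=K(\int_s^t\lambda)$ satisfies \eqref{eq:super}, with equalities for the stated choice of $q_j$ and $r_j$.

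For (b), take the constant $\bar\chi=(1+\Gamma)^2/(4\Gamma)$ and $r=(1+1/\Gamma)/2$. Then $r^2=\bar\chi/\Gamma$, and $q(2r-q)\ge1/\Gamma$ for $q\in[1/\Gamma,1]$. Hence $q\psi(q,r,\bar\chi)=r^2-\bar\chi q(2r-q)\le0$, and \eqref{eq:super} holds.

In (c), the difference of means is the covariance under $Q_s$ of $y$ and $\dd\bar Q_s/\dd Q_s$, and the latter has variance $\chi(s)-1$.
\end{proof}

The next two lemmas concern a single stratum of $n$ individuals, and $j$ now indexes individuals. Write $V_j=\hat W_jY_j$, which vanishes unless $j$ has an observed event before $t$. For such $j$, let $w_j=1/\hat G(T_j-)$. Explicit leave-one-out calculations for Kaplan--Meier integrals go back to \citet{SW94} and \citet{S96}. Here they are combined with Hardy's inequality, whose continuous version is known to be closely related to hazards \citep{EJ90}.

\begin{lemma}\label{lem:hardy}
Almost surely, $\sum_i\hat\theta_i^2\le25\sum_jV_j^2$. This remains true if the $Y_j$ are replaced by any numbers that vanish when $T_j\ge t$.
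\end{lemma}

\begin{proof}
Give the individuals ranks $r_i$, from $n$ for the first exit to 1 for the last, and let $\delta_i$ indicate an observed censoring before $t$. Almost surely, ties before $t$ only occur among censoring times. All ties can then be broken arbitrarily without changing any $w_j$ or $w_j^{(i)}$, because the factors telescope. Thus
\[
w_j=\prod_{l:\,r_l>r_j}\Big(\frac{r_l}{r_l-1}\Big)^{\delta_l}.
\]
Leaving out $i$ removes the factor of $i$ and lowers the ranks above $r_i$ by one. For $r_i\ge2$, put
\begin{equation}\label{eq:rho}
\rho_i=\prod_{l:\,r_l>r_i}\Big(\frac{(r_l-1)^2}{r_l(r_l-2)}\Big)^{\delta_l},
\qquad 1\le\rho_i\le\prod_{r>r_i}\frac{(r-1)^2}{r(r-2)}=\frac{r_i}{r_i-1}.
\end{equation}
Then $w_j^{(i)}/w_j$ equals $\rho_j$ if $r_i<r_j$ and $\rho_i(1-1/r_i)^{\delta_i}$ if $r_i>r_j$. In both cases, $|1-w_j^{(i)}/w_j|\le1/(\max(r_i,r_j)-1)$. Since
\begin{equation}\label{eq:theta}
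\hat\theta_i=V_i+\sum_{j\ne i}(1-w_j^{(i)}/w_j)V_j,
\end{equation}
it follows that
\[
|\hat\theta_i|\le|V_i|+\sum_{j:\,r_j<r_i}\frac{|V_j|}{r_i-1}+\sum_{j:\,r_j>r_i}\frac{|V_j|}{r_j-1}.
\]
The first sum is a running average of the $|V_j|$. By Hardy's inequality, this operation has Euclidean operator norm at most 2, and the second sum is given by its transpose. The total norm is at most $1+2+2=5$.
\end{proof}

For the next lemma, $G$ is taken to be continuous, and individual 1 is regarded as remaining at risk. For $s<t$, let
\[
R(s)=1+\sum_{i\ge2}\indic{T_i\wedge C_i>s},\qquad
w(s)=\prod_{u\le s}\Big(1+\frac{\Delta N(u)}{R(u-)-1}\Big),
\]
where $N$ counts the observed censorings of individuals $2,\dots,n$. Let $w^{(i)}(s)$ be the same product with individual $i$ left out. With $f_i=f(X_i)$ and $|f|\le1$, put
\[
\Xi(s)=\sum_{i\ge2}f_i\big(1-w^{(i)}(s)/w(s)\big),\qquad \bar R(s)=\max(1,nS(s)G(s)).
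\]
These processes are independent of individual 1. If that individual has an observed event before $t$, then $w_1=w(T_1)$ and $w_1^{(i)}=w^{(i)}(T_1)$ almost surely. From here on, $c$ denotes universal constants.

\begin{lemma}\label{lem:mom}
For $s<t$ and every positive integer $q$,
\[
\E\big((G(s)w(s))^q\big)\le q!,\quad 0\le1-G(s)\E w(s)\le\sqrt{2/\bar R(s)},\quad \E(\Xi(s)^6)\le c/\bar R(s)^3 .
\]
\end{lemma}

\begin{proof}
The variable $R(s)-1$ is binomial with parameters $n-1$ and $\pi=S(s)G(s)$. Direct summation gives $\E(1/R)\le(n\pi)^{-1}$ and $\E(1/(R(R+1)(R+2)))\le(n\pi)^{-3}$. As $R\ge1$, this implies
\begin{equation}\label{eq:R}
\P(R(s)=1)\le1/\bar R(s),\qquad\E(R(s)^{-3})\le6/\bar R(s)^3 .
\end{equation}

Use the filtration in which all $(T_i,D_i,X_i)$ are known at time 0 and the censoring times of individuals $2,\dots,n$ are revealed as they occur. By Assumption~\ref{ass:indep}, each of these individuals is censored at the rate $\dd\Lambda$ while at risk, so $N$ has compensator $\int(R(u-)-1)\Lambda(\dd u)$. Let $\tau$ be the first time at which $R=1$. Since $G=e^{-\Lambda}$, the process
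\[
G(s\wedge\tau)^q\prod_{u\le s}\Big(1+\frac{q\,\Delta N(u)}{R(u-)-1}\Big)
\]
is the stochastic exponential of a martingale. It is bounded and hence has mean 1.

Each value of $R(u-)-1$ occurs in at most one jump. The numbers $(1+1/r)^q/(1+q/r)$ are at least 1, and their product over all $r\ge1$ is $q!$. It follows that $\E((G(s\wedge\tau)w(s))^q)\le q!$, with equality for $q=1$. This proves the first claim. It also gives
\[
0\le1-G(s)\E w(s)\le\E\big(G(s\wedge\tau)w(s)\indic{R(s)=1}\big),
\]
so the second claim follows from the Cauchy--Schwarz inequality and \eqref{eq:R}.

The process $\Xi$ starts at 0 and only moves at censorings. Suppose individual $l$ is censored at $u$, and let $r=R(u-)$. For the $r-1$ individuals $i\ge2$ at risk just before $u$, the ratios $w^{(i)}(u-)/w(u-)$ have a common value $\rho\le r/(r-1)$, as in \eqref{eq:rho}. At $u$, the ratio of $l$ is multiplied by $1-1/r$, and the ratios of the other $r-2$ are multiplied by $1+1/(r(r-2))$. The ratios of those who left earlier do not change. For $r\ge3$, therefore,
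\[
\Delta\Xi(u)=\frac\rho r\Big(f_l-\frac1{r-2}\sum_{i\ne1,l\text{ at risk}}f_i\Big).
\]
The sum of this expression over the $r-1$ possible values of $l$ is 0, and these individuals have the same censoring rate. The jumps with $r\ge3$ thus form a martingale. They are bounded by $2/(r-1)$, so the quadratic variation at $s$ is at most $\sum_{r>R(s)}4/(r-1)^2\le8/R(s)$. A jump with $r=2$ equals $\rho f_l/2$. It is bounded by 1 and can only have occurred by time $s$ if $R(s)=1$. The Burkholder--Davis--Gundy inequality now gives $\E(\Xi(s)^6)\le c\E(R(s)^{-3})$, and \eqref{eq:R} completes the proof.
\end{proof}

The four theorems can now be proved.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The cause-specific hazards given $Z=z$ alone are $\E(\alpha_j(u\mid X)\mid T>u,Z=z)$, and they also lie between $\lambda_j(u\mid z)/\Gamma$ and $\lambda_j(u\mid z)$. Apply parts (a) and (c) of Lemma~\ref{lem:chi} with these as $\bar\alpha_j$ and with $\alpha_j=\alpha_j(\cdot\mid X)$. This gives
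\[
\E((Y-\bar m(s,Z))^2\mid T>s,X)=v(s,X)+(m(s,X)-\bar m(s,Z))^2\le K(\Gamma,H)\,v(s,X).
\]
Multiply by $B(X)^{\otimes2}\indic{T>s}$, integrate with respect to $\nu$, and take expectations. By \eqref{eq:Sigmap} and \eqref{eq:aug}, the result is \eqref{eq:main}. Sharpness is trivial for $\Gamma=1$ and is shown in Example~II otherwise. As $H\to\infty$, \eqref{eq:K} increases to infinity if $\Gamma\ge2$. If $\Gamma<2$, it increases to
\[
1+\frac{(\Gamma-1)^2}{3\Gamma}\Big(1+\frac{\Gamma+1}{2-\Gamma}\Big)=\frac1{1-(\Gamma-1)^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bal}]
Fix $s$ and $z$, write $\E_s$ for expectation given $T>s$ and $Z=z$, and omit arguments. Let $m^\circ$ be the mean of the outcome given $T>s$ under the hazards $\frac12(1+1/\Gamma)\lambda_j(\cdot\mid z)$. Parts (b) and (c) of Lemma~\ref{lem:chi} give $(m-m^\circ)^2\le v(\Gamma-1)^2/(4\Gamma)$. Since $\bar m=\E_sm$ and $m^\circ$ is a constant,
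\[
\E_s(m-\bar m)^2\le\E_s(m-m^\circ)^2\le\frac{(\Gamma-1)^2}{4\Gamma}\E_sv .
\]
In the stratum, $b_z^2\le b^2\le\kappa b_z^2$ for a constant $b_z$. Hence
\[
\E_s(b^2(Y-\bar m)^2)\le\E_s(b^2v)+\kappa b_z^2\E_s(m-\bar m)^2\le\Big(1+\kappa\frac{(\Gamma-1)^2}{4\Gamma}\Big)\E_s(b^2v).
\]
Insertion in \eqref{eq:Sigmap} and \eqref{eq:aug} proves the bound, and Example~III proves sharpness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Consider first a single stratum. Jumps of $G$ can be removed by a change of time. Replace $C$ by $C\wedge t$ and let $\omega(s)=s+\P(C\le s)$. Then replace $T$ by $\omega(T)$, $t$ by $\omega(t-)$, and $C$ by an independent uniform draw from $[\omega(C-),\omega(C)]$, keeping $X$ and $Y$. The new censoring time is continuously distributed and independent of the event data. Almost surely, the only effect on the order of exits is that ties are broken, so the pseudo-observations are unchanged. The values $G(T-)$ and $S(T)$ on $\{T<t\}$ are almost surely unchanged as well. Lemma~\ref{lem:mom} may therefore be used.

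Conditioning on $(T_1,D_1,X_1)$ and using $q=2$ gives $\E V_1^2\le2\|Y\|_G^2$. The first inequality now follows from Lemma~\ref{lem:hardy}.

For the second, \eqref{eq:theta} gives $\sum_if_i\hat\theta_i=I_1+I_2$, where
\[
I_1=\sum_jf_jV_j,\qquad I_2=\sum_jV_j\Xi_j,\qquad\Xi_j=\sum_{i\ne j}f_i(1-w_j^{(i)}/w_j).
\]
Let $\zeta_j=\indic{T_j<t,T_j\le C_j}/\bar R(T_j)$. These variables are independent and lie in $[0,1]$, and their sum has mean
\[
\bar\zeta=n\E\frac{G(T)\indic{T<t}}{\bar R(T)}\le\E\frac{\indic{T<t}}{S(T)}=\log\frac1{S(t)}\le\log\frac1\sigma .
\]

The change in $I_1$ from leaving out individual $i$ is the $i$th pseudo-observation for the outcomes $f_jY_j$. By the Efron--Stein inequality \citep{ES81}, $\Var(I_1)$ is at most the expected sum of the squared changes. Lemma~\ref{lem:hardy} then gives $\Var(I_1)\le50n\|Y\|_G^2$. By Lemma~\ref{lem:mom} and the Cauchy--Schwarz inequality,
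\[
(\E I_1-n\E(f(X)Y))^2\le n^2\Big(\E\big(|Y|\sqrt{2/\bar R(T)}\big)\Big)^2\le2n\bar\zeta\,\|Y\|_G^2 .
\]

Next, the Cauchy--Schwarz inequality gives $I_2^2\le(\sum_jV_j^2\Xi_j^2\bar R(T_j))(\sum_j\zeta_j)$, and so
\[
\E I_2^2\le n\E\Big(V_1^2\,\Xi_1^2\,\bar R(T_1)\big(1+\textstyle\sum_{j\ge2}\zeta_j\big)\Big).
\]
Condition on individual 1, with an observed event at $s<t$. Expanding the cube shows that $\E((\sum_{j\ge2}\zeta_j)^3)\le\bar\zeta+3\bar\zeta^2+\bar\zeta^3\le(1+\bar\zeta)^3$. H\"older's inequality with three exponents equal to 3 and Lemma~\ref{lem:mom} now give
\[
\E\Big(w(s)^2\,\Xi(s)^2\big(1+\textstyle\sum_{j\ge2}\zeta_j\big)\Big)\le\dfrac{c(1+\bar\zeta)}{G(s)^2\bar R(s)}.
\]
An event at $s$ is observed with probability $G(s)$, so $\E I_2^2\le cn(1+\bar\zeta)\|Y\|_G^2$. This proves the theorem for $k=1$.

With several strata, condition on $Z_1,\dots,Z_n$ and apply these bounds within each stratum. The first inequality follows by summation. For the second, write $\sum_if_i\hat\theta_i-n\E(f(X)Y)$ as the sum of the $k$ errors within strata and $\sum_i(\E(f_iY_i\mid Z_i)-\E(f(X)Y))$. The last term has second moment at most $n\|Y\|_G^2$, and the square of a sum of $k+1$ terms is at most $k+1$ times the sum of their squares.
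\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Let $M(s)=\indic{C\le s}-\int_0^s\indic{C\ge u}\Lambda(\dd u\mid Z)$. For a process $\varphi(s)$ determined by $(T,D,X)$, write
\[
\mathcal I(\varphi)=\int_0^{t-}\varphi(s)\frac{\indic{T>s}}{G(s\mid Z)}\,M(\dd s).
\]
Given $(T,D,X)$, $M$ is a martingale with predictable variation $\int\indic{C\ge s}(1-\Delta\Lambda)\,\dd\Lambda$. Thus $\mathcal I(\varphi)$ has conditional mean 0, and
\begin{equation}\label{eq:iso}
\E(\mathcal I(\varphi)^2)=\E\int_0^{t-}\varphi(s)^2\indic{T>s}\,\nu(\dd s\mid Z).
\end{equation}
The integral exists as a mean square limit whenever the right-hand side is finite. For $|f|\le1$, put $\varphi_f(s)=f(X)(Y-\bar m(s,Z))$ and $\bar\varphi_f(s)=\E(\varphi_f(s)\mid T>s,Z)$, and define
\[
\theta^*=Y-\mathcal I(\varphi_1),\qquad h_f=f(X)Y-\mathcal I(\varphi_f-\bar\varphi_f).
\]
Then $\E h_f=\E(f(X)Y)$. By \eqref{eq:iso}, both $\theta^*$ and $h_f$ have second moment at most $\|Y\|_G^2$. The main step is to show that
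\begin{equation}\label{eq:lin}
\frac1n\sum_i(\hat\theta_i-\theta_i^*)^2\to0,\qquad
\frac1{\sqrt n}\sum_i(f_i\hat\theta_i-h_{f,i})\to0\qquad\text{in probability.}
\end{equation}

This is known for an outcome of bounded variation that is determined by a time $t'$ with $\P(T\wedge C>t'\mid Z)>0$. The second statement is then Lemmas~4 and~6 of \citet{O24} with $A=f$, as the model term cancels. The first follows from Lemma~3 of that paper. According to it, $\hat\theta_i-\theta_i^*=n^{-1}\sum_j\ddot\theta_{ij}+o_{\P}(n^{-1/2})$ uniformly in $i$, where $\ddot\theta_{ij}$ is a bounded function of observations $i$ and $j$ that has mean 0 given observation $i$ when $j\ne i$.

In particular, \eqref{eq:lin} holds for outcomes $Y^\circ$ that, for each event type, are step functions of $T$ vanishing after some $t'<t$. The norm $\|\cdot\|_G$ is the $L^2$ norm of a measure on $(0,t)\times\{1,\dots,d\}$ that is finite up to every $t'<t$. Such a $Y^\circ$ can therefore be chosen with $\|Y-Y^\circ\|_G\le\varepsilon$. The variables $\hat\theta_i$, $\theta_i^*$, and $h_{f,i}$ are linear in the outcome. For the outcome $Y-Y^\circ$, Theorem~\ref{thm:finite} and the moment bounds above show that the mean of the first expression in \eqref{eq:lin} and the second moment of the second are $O(\varepsilon^2)$, uniformly in $n$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves \eqref{eq:lin}.

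Apply \eqref{eq:lin} to the components of $A(\beta_0;\cdot)$, suitably scaled. The central limit theorem and \eqref{eq:iso} give $n^{-1/2}U_{n,\pse}(\beta_0)\to N(0,J\Sigma_\pse J\T)$ in distribution. Theorem~\ref{thm:finite}, applied to the derivatives of $A$, shows that the derivative of $n^{-1}U_{n,\pse}$ at $\beta_0$ tends to $J$ in probability, because $\E(Y\mid X)=\mu(\beta_0;X)$. Near $\beta_0$, the second derivatives are bounded by a multiple of $1+n^{-1}\sum_i|\hat\theta_i|=O_{\P}(1)$.

With probability tending to 1, the map $\beta\mapsto\beta-J^{-1}n^{-1}U_{n,\pse}(\beta)$ is therefore a contraction of the closed ball of radius $n^{-1/4}$ around $\beta_0$ into itself. Its fixed point $\hat\beta_n$ solves the estimating equation, and a Taylor expansion gives
\[
\sqrt n(\hat\beta_n-\beta_0)=-J^{-1}n^{-1/2}U_{n,\pse}(\beta_0)+o_{\P}(1).
\]
The outer factors of the sandwich estimator tend to $J^{-1}$ and its transpose. By the first part of \eqref{eq:lin}, the law of large numbers, and \eqref{eq:iso}, the middle factor satisfies
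\[
\frac1n\sum_iA(\hat\beta_n;X_i)^{\otimes2}(\hat\theta_i-\mu(\hat\beta_n;X_i))^2\to\E\big(A(\beta_0;X)^{\otimes2}(\theta^*-\mu(\beta_0;X))^2\big)=J\Sigma'_\pse J\T
\]
in probability. The inequalities of Theorems~\ref{thm:main} and~\ref{thm:bal} were proved for each $s<t$ separately, without use of Assumption~\ref{ass:pos}. This proves (a).

In (b), $C<t$ almost surely, so $\hat W_i=0$ when $T_i\ge t$. Let $\xi=A(\beta_0;X)(Y-\mu(\beta_0;X))$, which is bounded. For $t'<t$, uniform consistency of $\hat G$ on $[0,t']$ gives $n^{-1}\sum_i\hat W_i\xi_i\indic{T_i\le t'}\to\E(\xi\indic{T\le t'})$ in probability. By Lemma~\ref{lem:mom} with $q=1$, after the change of time used above, the terms with $t'<T_i<t$ contribute at most $\E(\|\xi\|\indic{t'<T<t})$ in mean. Letting $t'\uparrow t$ and using $\E\xi=0$ and \eqref{eq:code},
\[
n^{-1}U_{n,\ind}(\beta_0)\to\E(\xi\indic{T<t})=\E(A(\beta_0;X)\mu(\beta_0;X)\indic{T>t})\ne0
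\]
in probability. Near $\beta_0$, $n^{-1}U_{n,\ind}$ has a Lipschitz constant of order $n^{-1}\sum_i\hat W_i=O_{\P}(1)$. It has the same non-zero limit along any consistent sequence, which proves (b).
\end{proof}

\end{document}
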